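# The Value of Foresight in Robust Capacity Planning for Projects

Claude

*Autonomous unpublished manuscript*

Two-stage robust models of project capacity planning let the manager see every task duration before crashing any task. A real manager must crash a task before its successors start. We determine how much this foresight is worth. Assume that the makespan cost is linear, that no shared resource has a hard cap, and that distributional information concerns individual tasks, leaving their dependence arbitrary. Then, over projects with $N$ tasks, the largest ratio between the worst case expected costs without and with foresight is $(1+o(1))\ln N/\ln\ln N$. The upper bound is attained by a policy that observes only the task being crashed. The lower bound holds even for policies that observe everything except that task's successors. One linear program finds reservations and a policy with the same asymptotic guarantee. The guarantee extends to the underperformance riskiness index, if the target and the index are scaled by about four times this factor. We also study joint information. Adding $J$ dispersion constraints that permit the variance found under independence multiplies the expected cost bound by at most $2J+1$. A single tighter constraint can raise the ratio from 1 to $N^{\Omega(1)}$.

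*Key words:* project management, capacity reservation, distributionally robust optimization, nonanticipative policies, approximation algorithm

## 1. Introduction

A company that expects delays in a project can reserve outside capacity, and later use it to crash, i.e. shorten, individual tasks. The worth of a reservation depends on how well the capacity will be used. That depends in turn on what the manager knows at the time of use.

Conejo et al. (2021) formulate the reservation decision as a two-stage distributionally robust problem, and solve it exactly by generating scenarios from an exponentially large set. Their second stage is solved with all durations known. It may therefore crash an early task because a later task on the same path is going to be late. Since no manager can do this, the optimal value is only a lower bound on the achievable cost. We ask how far off this bound can be, and whether an executable plan that approaches it can be found in polynomial time. In the spirit of prophet inequalities (Hill and Kertz 1992), we call the ratio of the two costs the *value of foresight*.

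Without crashing, the worst case makespan under given marginal distributions is well understood. Meilijson and Nádas (1979) and Klein Haneveld (1986) obtain a tight bound by assigning each task a planned duration and charging for every overrun. Our policies are built on their bound. Ahipasaoglu et al. (2019) give polynomial algorithms for crashing decisions that are made before any duration is observed. Cohen et al. (2007) and Goh and Hall (2013) let crashing respond to past durations through decision rules, which they evaluate computationally. We know of no earlier worst case guarantee for such rules on general networks.

A second body of work keeps the two-stage timing and studies computation. The worst case expected value of a linear program under given marginals is NP-hard to compute in general (Chen et al. 2022). Supermodular costs are tractable (Long et al. 2024), but the makespan of two parallel tasks is already not supermodular. Neufeld and Xiang (2022) and Qi and Yang (2026) develop general solution methods. The closest guarantee is that of El Housni and Goyal (2021), who use a threshold construction to show that affine policies are $O(\log n/\log\log n)$-optimal for two-stage covering problems under budgeted uncertainty. Their policies observe the whole scenario, so their result does not bound the value of foresight.

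Our upper bound is proved from the adversary's side. The dual of the best choice of planned durations is a fractional flow through the network. To turn this flow into a harmful joint distribution, the adversary must round it, and tasks with different crashing costs call for different granularities. We round at a random one of about $\log N$ scales, and show that each task benefits from about $\log\log N$ of them.

We obtain the following results, for a linear makespan cost and no hard cap on shared capacity.

1. Under marginal information, the largest value of foresight is $(1+o(1))\ln N/\ln\ln N$, including the leading constant (Theorems 1, 2 and 4).
2. Under the same information, a linear program of polynomial size yields binary reservations and an executable policy with this asymptotic guarantee. A similar program handles the riskiness index of Conejo et al. (Theorems 2 and 3).
3. For expected cost, a fixed number of dispersion constraints that permit the variance found under independence changes the bound by a constant factor (Theorem 5).
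4. One tighter constraint can make the value of foresight at least $N^{1/100}/2$. It never exceeds $2\sqrt N$ (Theorem 6).

Section 2 sets up the model, and Section 3 develops the policies. Section 4 gives the lower bounds, treats joint information, and shows that neither standing assumption can simply be dropped. Section 5 draws conclusions. The proofs follow the references.

## 2. Model

Section 2.1 describes the project and the policies available to its manager. Section 2.2 describes the information about durations and the objectives.

### 2.1. Problem description and motivation

We write $[N]=\{1,\dots,N\}$, and mark random variables with a tilde. The tasks $n\in[N]$ are partially ordered by precedence. The *successors* of $n$ are all the tasks that must follow it, directly or indirectly. A *chain* is a set of pairwise ordered tasks. For $t\ge0$, let $L(t)$ be the largest value of $\sum_{n\in P}t_n$ over chains $P$. This is the makespan under durations $t$.

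The duration $z_n$ of task $n$, including any delay, lies in a finite set $S_n\subset[0,\infty)$. A *scenario* is an element of $\prod_nS_n$. Before execution, the company chooses reservations $y\in\{0,1\}^N$ at cost $c^Ty$, where $c\ge0$. Task $n$ can then be crashed by an amount

$$0\le w_n\le y_n\min\{e_n,z_n\},\tag{1}$$

where $e_n$ is a given limit. The crashing cost $\psi_n(w_n)$ is convex, piecewise linear and nondecreasing, with $\psi_n(0)=0$. We scale money so that one unit of makespan costs 1. The *operating cost* is $\sum_n\psi_n(w_n)+L(z-w)$, and $h(y,z)$ denotes its minimum subject to (1).

This specializes the model of Conejo et al. The makespan penalty is linear, general capacity is paid for by use through $\psi_n$, and reservations have no side constraints. Constraint (1) also rules out negative durations.

**Remark 1.** Fast tracking is included, provided that the largest permitted overlap $o_n$ of task $n$ with a predecessor satisfies $o_n+e_n\le\min S_n$. Subtract $o_n$ from $z_n$. On each incoming arc, insert a task of fixed duration $o_n$ whose crashing represents overlap on that arc.

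**Definition 1.** *Given $y$, a policy assigns to each scenario a vector $w(z)$ satisfying (1). It is* nonanticipative *if each $w_n$ depends only on the durations of tasks that are not successors of $n$. It is* local *if each $w_n$ depends only on $z_n$.*

The first notion is deliberately generous, which strengthens our lower bounds. The policies we construct require only that the duration of a task be learned when that task starts.

### 2.2. Uncertainties and risk

The distribution of $\tilde z$ belongs to a nonempty set $\mathcal P$. The information is *marginal* if $\mathcal P$ consists of all distributions whose $n$th marginal lies in a given polytope $\mathcal P_n$, for each $n$. This is the information set of Conejo et al. when each task has its own factor and there are no joint constraints. It allows bounds on means, second moments, or any other expectations for single tasks.

The optimal worst case expected cost with foresight is

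$$V=\min_y\Big\{c^Ty+\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[h(y,\tilde z)]\Big\}.$$

Let $V^{NA}$ be the corresponding minimum over reservations and nonanticipative policies. When $V>0$, the value of foresight is $V^{NA}/V$.

To model risk, let $u(x)=\max_{m\in[M]}\{a_mx+b_m\}$, with all $a_m\ge0$ and $u(x)=x$ near zero. The underperformance riskiness index of a loss $\tilde x$ is

$$\rho(\tilde x)=\inf\Big\{\alpha>0:\ \sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[u(\tilde x/\alpha)]\le0\Big\}.$$

For a cost target $\tau$ and a tolerance $\epsilon>0$, Conejo et al. compute the smallest $\alpha\ge\epsilon$ for which some $y$ satisfies

$$\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\Big[\max_m\big\{a_m\big(c^Ty+h(y,\tilde z)-\tau\big)+b_m\alpha\big\}\Big]\le0.\tag{2}$$

We denote this value by $\alpha^*_\epsilon$.

A function $Q(z)=\sum_nq_n(z_n)$ is *separable*. Under marginal information, its worst case expectation is

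$$\overline{\mathbb E}[Q]=\sum_n\max_{\pi\in\mathcal P_n}\mathbb E_\pi[q_n].$$

The next statement is linear programming duality for a finite sample space.

**Lemma 1.** *Under marginal information, every function $H$ of the scenario has a separable majorant $Q\ge H$ with $\overline{\mathbb E}[Q]=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[H]$.*

## 3. Solution Procedure

Choose planned durations $t\ge0$, and define

$$\phi_n(y_n,t_n,z_n)=\min\big\{\psi_n(w_n)+(z_n-w_n-t_n)^+:\ w_n\text{ satisfies (1)}\big\}.\tag{3}$$

The *buffer policy* uses a minimizer in (3). Thus it crashes a late task toward its planned duration, for as long as crashing is possible and cheaper than delay. It is local, and its operating cost is at most

$$C(y,t,z)=L(t)+\sum_n\phi_n(y_n,t_n,z_n).$$

This bound is separable in $z$. It is also convex and piecewise linear in $(y,t)$ when $y$ is relaxed to $[0,1]^N$.

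Our guarantee depends on two parameters. Let $\omega\in[N]$ be the smallest positive number of chains that cover all tasks with $|S_n|>1$. Let $\kappa\ge1$ be the smallest number such that every positive slope of every $\psi_n$ is at least $1/\kappa$. Define

$$W=\min\{\omega,\kappa\},\qquad \ell=\lfloor\log_2W\rfloor+1,\qquad \beta=2+\min_{r=1,2,\dots}\frac{\max\{\ell+r,\,2^{r+1}\}}{r}.\tag{4}$$

Taking $r=2$ gives $\beta\le6$ whenever $W<64$. Taking $r=\lfloor\log_2\ell\rfloor-1$ gives $\beta\le(1+o(1))\ln W/\ln\ln W$ as $W\to\infty$.

Let $\Phi$ be the convex hull of the indicator vectors of chains, including the empty chain. We call its elements *flows*. The following rounding result is the source of the factor $\beta$.

**Lemma 2.** *Let $f\in\Phi$, let $\ell,r\ge1$ be integers, and let $T=\max\{\ell+r,2^{r+1}\}$. There is a random flow $\tilde F\in\Phi$ with the following property. For every task $n$, and all $g\in(2^{-\ell},1]$ and $p\in(0,1]$ with $pg\le f_n$, some event $A$ of probability $p$ satisfies*

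$$\mathbb E\big[\min\{1,\tilde F_n/g\}\,\mathbf 1_A\big]\ge pr/T.$$

Our central result converts any separable upper bound on the cost with foresight into a bound for a buffer policy, scenario by scenario.

**Theorem 1.** *Fix $y$, and let $Q$ be separable with $h(y,z)\le Q(z)$ in every scenario. Then there is a $t\ge0$ such that $C(y,t,z)\le\beta Q(z)$ in every scenario.*

**Remark 2.** Suppose that every task can be crashed to zero at the same unit cost $1/k$, where $k$ is an integer. Then Theorem 1 holds with 1 in place of $\beta$. If reservations are also free and information is marginal, Lemma 1 gives $V^{NA}=V$.

Theorem 1 does not inflate the reservation cost. This leaves room to round fractional reservations at a low threshold, as in the bicriteria rounding of Skutella (1998).

**Algorithm BUF**

1. Minimize $\beta c^Ty+\overline{\mathbb E}[C(y,t,\cdot)]$ over $y\in[0,1]^N$ and $t\ge0$.
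2. Reserve capacity for task $n$ if and only if $y_n\ge1/(\beta+1)$.
3. When a reserved task starts, crash it by a minimizer in (3), using $(y,t)$ from Step 1.

**Theorem 2.** *Under marginal information, $V^{NA}\le\beta V$. Moreover, Step 1 of Algorithm BUF is a linear program of polynomial size, and the resulting reservations and local policy have worst case expected total cost at most $(\beta+1)V$.*

Under risk aversion, the appropriate buffers depend on how bad the scenario is, which is learned only during execution. We move between policies using the standard doubling technique (Chrobak and Kenyon-Mathieu 2006).

Let $Q=\sum_nq_n$ be separable, and let $\Psi$ be nondecreasing with $\Psi(Q(z))\ge0$ in every scenario. Call zero and the numbers $2^i$, $i\in\mathbb Z$, *levels*. Given one local policy for each level, the *switching policy* handles tasks in the order in which they start, with predecessors first in case of ties. When a task starts, it forms the scenario $z'$ that has the observed duration for each task started so far, and a minimizer of $q_n$ for every other task. It then crashes the task according to the policy for the smallest level $\lambda\ge\Psi(Q(z'))$.

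**Lemma 3.** *Suppose that the policy for each level $\lambda$ has operating cost at most $K\lambda$ in all scenarios with $\Psi(Q(z))\le\lambda$. Then the switching policy is nonanticipative, and its operating cost is at most $4K\Psi(Q(z))$ in every scenario. The cost bound holds for any order in which the tasks are handled.*

**Theorem 3.** *Assume marginal information and $\alpha^*_\epsilon<\infty$, and let $\beta'=4\beta+1$. A linear program of polynomial size yields reservations and a nonanticipative policy whose total cost $\tilde x$ satisfies*

$$\rho(\tilde x-\beta'\tau)\le\beta'\alpha^*_\epsilon.$$

## 4. Worst Case Study

Section 4.1 shows that the factor $\beta$ is asymptotically best possible. Section 4.2 examines joint information. Section 4.3 considers deadlines and capped general capacity.

### 4.1. Comparison with the best nonanticipative policy

Consider many parallel chains. On each one, a run of delays continues to the next task with probability $1/2$, and the crashing cost doubles from task to task. A manager with foresight accepts the last few delays of each run and crashes the earlier, cheaper ones. Without foresight, she cannot tell which delays are the last.

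**Theorem 4.** *For each integer $m\ge2$, there is a project with $m^22^{m-1}$ parallel chains of $m$ tasks, linear crashing costs and free reservations, in which the only information is that durations lie in $\{0,1\}$ and have given means, such that*

$$V\le\log_2m+2\qquad\text{and}\qquad V^{NA}\ge m-\tfrac12.$$

In these projects, each of $N$, $\omega$ and $\kappa$ equals $2^{(1+o(1))m}$. Together with Theorem 2, this gives the following conclusion.

**Corollary 1.** *Under marginal information, the supremum of the value of foresight over projects with at most $N$ tasks is*

$$(1+o(1))\frac{\ln N}{\ln\ln N}.$$

*The same formula holds with a bound on $\omega$, or on $\kappa$, in place of $N$.*

Since $u(x)\ge x$ with equality near zero, a bounded cost has a finite riskiness index exactly when its worst case expectation is at most the target. Hence the scaling of the target in Theorem 3 is best possible within a factor of $4+o(1)$.

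### 4.2. Sensitivity to joint information

Conejo et al. also allow joint constraints $\mathbb E[\chi(\xi^T\tilde z+\xi_0)]\le\sigma$, where $\chi$ is convex.

**Definition 2.** *A joint constraint is* mild *if it is satisfied by every distribution that has admissible marginals and $\operatorname{Var}(\xi^T\tilde z)\le\sum_n\xi_n^2\operatorname{Var}(\tilde z_n)$.*

For example, suppose that the means $\mu_n$ are known and the variances are at most $s_n^2$. The absolute deviation constraint $\mathbb E\big|\sum_{n\in I}(\tilde z_n-\mu_n)/s_n\big|\le\sigma$, which has the form used by Conejo et al., is mild whenever $\sigma\ge\sqrt{|I|}$.

**Theorem 5.** *Suppose that $\mathcal P$ is defined by marginal information and $J$ mild constraints. Deleting these constraints multiplies $V$ by at most $2J+1$. Consequently $V^{NA}\le(2J+1)\beta V$, and Algorithm BUF, run without them, has worst case expected total cost at most $(2J+1)(\beta+1)V$.*

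Tighter constraints can have a much larger effect.

**Theorem 6.** *(a) For infinitely many $N$, there is a project with $N$ tasks, equal linear crashing costs and free reservations for which $V^{NA}/V\ge N^{1/100}/2$. Its information set has polynomially many binary factors $\tilde\delta$, of which $N$ are the durations and the rest are unobserved. It specifies their means and one constraint $\mathbb E|\xi^T\tilde\delta+\xi_0|\le0$. If this constraint is deleted, then $V^{NA}=V$.*

*(b) For every project and every $y$, some local policy has operating cost at most $2\sqrt N\,h(y,z)$ in every scenario. Hence $V^{NA}\le2\sqrt N\,V$ for every information set.*

The constraint in part (a) has large coefficients, which encode logical relations between delays. The same lower bound holds for a single, fully known distribution.

### 4.3. Deadlines and general capacity

Each example below has two tasks in series and a parameter $p\in(0,1)$. The first task has duration 1.

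**Example 1.** *Deadline.* The first task can be crashed at unit cost $p$. The second cannot be crashed, and has duration 1 with probability $p$ and 0 otherwise. Only makespan beyond time 1 is penalized, at rate 1. The expected cost is $p^2$ with foresight and $p$ without it.

**Example 2.** *Hard cap.* The second task has duration $1/p$ with probability $p$ and 0 otherwise. Crashing is free, subject to $w_1+pw_2\le1$. The expected cost is $p$ with foresight and 1 without it.

In both examples the value of foresight is $1/p$, so it is unbounded. However, weaker guarantees remain. If the makespan penalty starts at zero and has slopes between $d_1>0$ and $d_2$, we may plan with the linear rate $d_1$. Our cost guarantees then hold with an additional factor $d_2/d_1$, which is 3 in the experiments of Conejo et al. A hard cap can be handled with extra capacity, whose price is not included in the following bound.

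**Proposition 1.** *Assume marginal information, fix $y$, and add the cap $\theta^Tw\le B$, where $\theta\ge0$ and $B>0$. Let $h_B(z)$ be the operating cost with foresight, assumed positive, and let $R=\max_zL(z)/\min_zh_B(z)$. Compute $\beta$ with $W=\omega$. For every nonconstant, nondecreasing, convex, piecewise linear function $v$, some nonanticipative policy uses at most $2\beta\lceil\log_2R\rceil B$ units of capacity in every scenario, and has an operating cost $\tilde x$ with*

$$\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\big[v\big(\tilde x/(8\beta)\big)\big]\le\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\big[v(h_B(\tilde z))\big].$$

## 5. Concluding Remarks

With a linear makespan cost, no hard cap and marginal information, the two-stage model understates the achievable worst case expected cost by a factor of at most $(1+o(1))\ln N/\ln\ln N$. This factor is sharp, and one linear program attains it.

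These are worst case results, but they suggest three points for managers. First, when dependence is unknown, planned durations with local responses have the same asymptotic guarantee as any executable policy. Second, in that setting foresight can be very valuable only if there are many parallel paths and some crashing is much cheaper than delay. Third, detailed correlation information, deadlines and capped resources can each make a two-stage estimate far too optimistic.

Several questions remain open. The exponent in Theorem 6 lies between $1/100$ and $1/2$. Our logarithmic bounds do not cover factors that are shared by many tasks, and Theorem 5 does not cover the riskiness index. It would also be useful to know whether $V^{NA}$ itself can be approximated within a constant factor.

## Proofs of Statements

We use the flow dual of the time-cost tradeoff problem (Fulkerson 1961). For fixed $y$ and $g\ge0$, define

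$$\gamma_n(g,z_n)=\min\{\psi_n(w_n)+g(z_n-w_n):\ w_n\text{ satisfies (1)}\}.$$

As a function of $g$, this is concave and nondecreasing, and vanishes at zero. Hence

$$\gamma_n(g',z_n)\ge\min\{1,g'/g\}\,\gamma_n(g,z_n)\qquad(g>0,\ g'\ge0).\tag{EC.1}$$

Its breakpoints are slopes of $\psi_n$. Let $G_n$ consist of 0, 1, and the slopes of $\psi_n$ that lie in $(0,1)$. The minimax theorem gives

$$h(y,z)=\max_{F\in\Phi}\sum_n\gamma_n(F_n,z_n),\qquad \phi_n(y_n,t_n,z_n)=\max_{g\in G_n}\{\gamma_n(g,z_n)-gt_n\}.\tag{EC.2}$$

Probability spaces are enlarged by independent uniform variables when needed.

### EC.1. Proof of Lemma 2

*Proof.* Add a source and a sink. Join the source to the sink and to every task. Join every task to the sink and to all its successors. Then $\Phi$ is the set of task throughput vectors of unit flows in this network.

For a positive integer $k$, consider network flows of value $k$ whose throughput at each task $n$ lies between $\lfloor kf_n\rfloor$ and $\lceil kf_n\rceil$. They form an integral polytope, which contains a flow with throughput $kf$. Therefore, some random $\tilde F^k\in\Phi$ has mean $f$ and satisfies $k\tilde F^k_n\in\{\lfloor kf_n\rfloor,\lceil kf_n\rceil\}$. In particular,

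$$\mathbb P(\tilde F^k_n\ge1/k)=\min\{1,kf_n\}.\tag{EC.3}$$

Draw $j$ uniformly from $\{0,\dots,T-1\}$, and let $\tilde F=\tilde F^k$ with $k=2^j$.

Given $n,g,p$, choose the integer $i$ with $1/2<2^ig\le1$. Then $0\le i\le\ell-1$, so $i+r\le T-1$. We build $A$ from the scales $j=i,\dots,i+r$. The *gain* at scale $j$ is $\mathbb E[\min\{1,\tilde F_n/g\}\mathbf 1_A\mid j]$.

Suppose first that $kgp\le1$. By (EC.3) and $pg\le f_n$, we can include in $A$ a part of $\{\tilde F_n\ge1/k\}$ with conditional probability $kgp$. The gain is at least $p\min\{kg,1\}$. This case includes $j=i$, where the gain exceeds $p/2$. For $j>i$, the gain is at least $p$.

Suppose next that $kgp>1$, so that $j>i$. Include the whole scale in $A$, which uses conditional probability $1<kgp$. The gain is $I(f_n)$, where $I$ interpolates $x\mapsto\min\{1,x/g\}$ linearly between multiples of $1/k$. The function $I$ is concave and nondecreasing, with $I(0)=0$. If $\vartheta$ is the fractional part of $kg$, then

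$$I(f_n)\ge I(pg)\ge pI(g)=p\Big(1-\frac{\vartheta(1-\vartheta)}{kg}\Big)\ge p\Big(1-\frac1{4kg}\Big).$$

Since $\sum_{j>i}1/(4\cdot2^jg)<1/2$, the gains sum to at least $pr$. The probability used is at most

$$\frac1T\sum_{j=i}^{i+r}2^jgp\le\frac{2^{r+1}p}T\le p.$$

Enlarge $A$ to have probability exactly $p$. Averaging the gains over $j$ gives the result. Q.E.D.

### EC.2. Proofs of Theorem 1 and Remark 2

*Proof.* By (EC.2) and linear programming duality,

$$\min_{t\ge0}\max_z\{C(y,t,z)-\beta Q(z)\}=\max\sum_n\mathbb E\big[\gamma_n(\tilde g_n,\tilde z_n)-\beta q_n(\tilde z_n)\big].\tag{EC.4}$$

The maximum on the right is over $f\in\Phi$ and distributions of $(\tilde g_n,\tilde z_n)$ on $G_n\times S_n$ with $\mathbb E[\tilde g_n]\le f_n$.

Fix an optimal $f$. Apart from nonnegativity, each distribution is subject to two linear constraints, so we may take it to have at most two atoms. At most one of them has $g>f_n$. Let $\bar Q=\sum_n\mathbb E[q_n(\tilde z_n)]$. For any random flow $\tilde F$, coupled in any way with durations having these marginals, (EC.2) and $h\le Q$ give

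$$\sum_n\mathbb E[\gamma_n(\tilde F_n,\tilde z_n)]\le\bar Q.\tag{EC.5}$$

We split $\sum_n\mathbb E[\gamma_n(\tilde g_n,\tilde z_n)]$ into three parts.

The first part contains all tasks with $|S_n|=1$, and all atoms with $g\le f_n$. Apply Jensen's inequality to the former, and monotonicity to both. This part is at most $\sum_n\mathbb E[\gamma_n(f_n,\tilde z_n)]$, which is at most $\bar Q$ by (EC.5).

The second part contains the remaining atoms with $g<1/W$. These have $g>0$, so there are none if $W=\kappa$. Otherwise, let $f^0$ be the average of the indicator vectors of $\omega$ chains that cover the uncertain tasks. Then $f^0_n\ge1/\omega>g$ for each such atom. By (EC.5) with $\tilde F=f^0$, this part is also at most $\bar Q$.

The third part contains at most one atom $(g_n,z_n^*)$ for each task. Its probability $p_n$ satisfies $p_ng_n\le f_n$, and $g_n\ge1/W>2^{-\ell}$. Take $r$ optimal in (4), and take $\tilde F$ and events $A_n$ from Lemma 2. Let task $n$ have duration $z_n^*$ on $A_n$, and the duration of its other atom otherwise. Draw the durations of all other tasks independently from their marginals. By (EC.5), (EC.1) and Lemma 2,

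$$\bar Q\ge\sum_n\gamma_n(g_n,z_n^*)\,\mathbb E\big[\min\{1,\tilde F_n/g_n\}\mathbf 1_{A_n}\big]\ge\frac rT\sum_np_n\gamma_n(g_n,z_n^*),$$

where the sums run over the tasks in this part.

The three parts total at most $(2+T/r)\bar Q=\beta\bar Q$. Thus (EC.4) is at most zero, which proves Theorem 1.

In the setting of Remark 2, $\gamma_n(g,z_n)=z_n\min\{g,1/k\}$. Replacing $\tilde g_n$ by $\min\{\tilde g_n,1/k\}$, we may assume that $\tilde g_n\in\{0,1/k\}$. Then $\mathbb P(\tilde g_n=1/k)\le\min\{1,kf_n\}$. By (EC.3), each pair $(\tilde g_n,\tilde z_n)$ can be coupled with the same flow $\tilde F^k$ so that $\tilde g_n\le\tilde F^k_n$. Now (EC.5) bounds the entire sum by $\bar Q$. Q.E.D.

### EC.3. Proof of Theorem 2

*Proof.* Let $y^*$ attain $V$. Apply Lemma 1 to $h(y^*,\cdot)$, and then Theorem 1. We obtain $t^*$ with

$$\beta c^Ty^*+\overline{\mathbb E}[C(y^*,t^*,\cdot)]\le\beta V.$$

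Hence $V^{NA}\le\beta V$, and the optimal value in Step 1 is at most $\beta V$.

To write Step 1 as a linear program, represent $L(t)$ by completion times. Introduce the crashing and overrun variables of (3) for each task and each value in $S_n$. Finally, dualize each maximization over $\mathcal P_n$. The resulting program has polynomial size.

We next bound the effect of rounding at a threshold $1/(K+1)$, for any $K>0$. The reservation cost becomes at most $(K+1)c^Ty$. For a task that is not reserved, (1) gives $w_n\le z_n/(K+1)$, and so $z_n\le(1+1/K)(z_n-w_n)$. Omitting its crashing therefore multiplies its executed duration by at most $1+1/K$. If a policy for the fractional $y$ has operating cost $X$, the rounded plan has total cost at most

$$(1+1/K)\,(Kc^Ty+X).\tag{EC.6}$$

Take $K=\beta$, and use $X\le C(y,t,z)$. Q.E.D.

### EC.4. Proof of Lemma 3

*Proof.* Each task is handled before its successors, so the policy is nonanticipative.

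The values $Q(z')$ never decrease, and end at $Q(z)$. Hence every level used is at most $2\Psi(Q(z))$, and the distinct levels used sum to at most $4\Psi(Q(z))$.

Fix a level $\lambda$ that is used, and let $z'$ be the scenario formed for the last task handled at that level. Then $\Psi(Q(z'))\le\lambda$, and $z'$ agrees with $z$ on all tasks handled at that level. Because the policy for $\lambda$ is local, these tasks are crashed exactly as that policy would crash them in scenario $z'$. All costs and executed durations are nonnegative. Therefore their crashing costs, plus their executed durations on any one chain, total at most $K\lambda$. Sum this bound over levels for a longest chain. Q.E.D.

### EC.5. Proof of Theorem 3

*Proof.* Minimize $\alpha\ge\epsilon$ over $y\in[0,1]^N$, vectors $t^1,\dots,t^M\ge0$, and separable functions $Q$, subject to $\overline{\mathbb E}[Q]\le0$ and

$$a_m\big(c^Ty+C(y,t^m,z)/\beta-\tau\big)+b_m\alpha\le Q(z)\qquad\text{for all }m\text{ and }z.\tag{EC.7}$$

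The difference between the two sides is separable in $z$, so its maximum is a sum of maxima over the sets $S_n$. As in Section EC.3, this is a linear program of polynomial size.

For $a_m>0$, define $\Psi_m(s)=\tau-c^Ty+(s-b_m\alpha)/a_m$. Then (EC.7) reads $C(y,t^m,z)\le\beta\Psi_m(Q(z))$.

Take an optimal solution of (2). Lemma 1 supplies a separable majorant $Q$ of its integrand with $\overline{\mathbb E}[Q]\le0$. When $a_m>0$, the separable function $\Psi_m(Q)$ majorizes $h$, so Theorem 1 supplies $t^m$. When $a_m=0$, (EC.7) already holds. Thus the value of the program is at most $\alpha_\epsilon^*$.

Now take an optimal solution of the program, and let $\Psi=\min_{m:\,a_m>0}\Psi_m$. Since $C\ge0$, we have $\Psi(Q(z))\ge0$. For each level $\lambda$, choose $m(\lambda)$ to maximize $\Psi_m^{-1}(\lambda)$. Then $\Psi(s)\le\lambda$ implies $\Psi_{m(\lambda)}(s)\le\lambda$. Hence the buffer policies for $t^{m(\lambda)}$ satisfy the hypothesis of Lemma 3 with $K=\beta$.

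Round the reservations at threshold $1/\beta'$. By Lemma 3, and (EC.6) with $K=4\beta$, the total cost in scenario $z$ satisfies

$$x\le\beta'\big(c^Ty+\Psi(Q(z))\big).$$

Therefore $a_m(x/\beta'-\tau)+b_m\alpha\le Q(z)$ for every $m$. Dividing by $\alpha$ and taking worst case expectations gives $\rho(\tilde x-\beta'\tau)\le\beta'\alpha$. Q.E.D.

### EC.6. Proof of Theorem 4

We first give a lower bound of the information relaxation type (Brown et al. 2010), and a construction that is used again in Section EC.8.

**Lemma EC.1.** *Let $\psi_n(w)=g_nw$, and let $\tilde F\in\Phi$ be jointly distributed with $\tilde z$. For each $n$, let $\mathcal G_n$ be a $\sigma$-field that determines the durations of all tasks that are not successors of $n$. If $\mathbb E[\tilde F_n\mid\mathcal G_n]\le g_n$ for all $n$, then every nonanticipative policy has expected operating cost at least $\mathbb E[\tilde F^T\tilde z]$.*

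*Proof.* The makespan is at least $\tilde F^T(\tilde z-\tilde w)$. Since $\tilde w_n\ge0$ is determined by $\mathcal G_n$, we have $\mathbb E[\tilde F_n\tilde w_n]\le g_n\mathbb E[\tilde w_n]$. Add the crashing costs. Q.E.D.

*Random forests.* Take $R$ rooted trees with depths $0,\dots,m-1$. Every node above the bottom has $b$ children, and holds an independent coin that succeeds with probability $1/k$. Ancestors precede descendants. A node is *late*, with duration 1, if the coins of all its strict ancestors succeed. Otherwise its duration is 0. The expected number of late nodes at depth $j$ is $\nu_j=R(b/k)^j$.

Let $\tilde Y_v$ be the number of late bottom nodes in the subtree of $v$, divided by $\nu_{m-1}$. Let $\tilde Y$ be the sum of $\tilde Y_v$ over the roots, so that $\mathbb E[\tilde Y]=1$. Define

$$\tilde F_v=\tilde Y_v/\max\{1,\tilde Y\}.$$

This vector is a nonnegative combination of fully late root-to-bottom paths, with total weight $\min\{1,\tilde Y\}$. Thus $\tilde F\in\Phi$, it vanishes on nodes that are not late, and

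$$\mathbb E\Big[\sum_v\tilde F_v\Big]=m\Big(1-\tfrac12\mathbb E|\tilde Y-1|\Big)\ge m\Big(1-\tfrac12\sqrt{\operatorname{Var}\tilde Y}\Big).\tag{EC.8}$$

For $v$ at depth $j$, let $\mathcal G_v$ be generated by all coins except those at $v$ and its descendants. It determines the durations of all nodes that are not successors of $v$, and

$$\mathbb E[\tilde F_v\mid\mathcal G_v]\le\mathbb E[\tilde Y_v\mid\mathcal G_v]\le\frac{(b/k)^{m-1-j}}{\nu_{m-1}}=\frac1{\nu_j}.\tag{EC.9}$$

*Proof of Theorem 4.* Take $b=1$, $k=2$ and $R=m^22^{m-1}$. A task at depth $j$ has crashing limit 1 and unit cost $g_n=1/\nu_j=2^j/R$. Let $\mathcal P$ contain all distributions on $\{0,1\}^N$ with mean $2^{-j}$ at depth $j$.

The forest distribution belongs to $\mathcal P$. Under it, $m^2\tilde Y$ is binomial with mean $m^2$, so $\operatorname{Var}\tilde Y\le1/m^2$. Lemma EC.1, with (EC.8) and (EC.9), gives $V^{NA}\ge m-1/2$.

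With foresight, let $r=\lceil\log_2m\rceil$. In any scenario, leave the last $r$ tasks of duration 1 on each chain uncrashed, and crash all the others. The makespan is at most $r$. Map each crashed task to the $r$th task of duration 1 after it on its chain. This map is injective, and multiplies the unit cost by at least $2^r$. The crashing cost is therefore at most $2^{-r}\sum_ng_nz_n$. Its expectation is at most $2^{-r}m\le1$ under every distribution in $\mathcal P$. Hence $V\le r+1\le\log_2m+2$. Q.E.D.

### EC.7. Proof of Theorem 5

*Proof.* Fix $y$, and any distribution $\mathbb P$ with admissible marginals $\pi_n$ and means $\mu_n$. We construct a distribution in $\mathcal P$ that retains a fraction $1/(2J+1)$ of $\mathbb E_{\mathbb P}[h]$.

Consider the families $v=(v_n)$ of functions $v_n(s)=\xi_n(s-\mu_n)$ on the supports of the $\pi_n$, where $\xi$ ranges over the span of the $J$ constraint vectors. Give this space the norm $\sum_n\mathbb E_{\pi_n}|v_n|$. Its dimension $J'$ is at most $J$.

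Auerbach's lemma states that every finite dimensional normed space has a basis of unit vectors whose coordinate functionals have norm 1 (Lindenstrauss and Tzafriri 1977). Extend these functionals by the Hahn–Banach theorem. We obtain a basis $v^1,\dots,v^{J'}$ of unit vectors, and functions $\eta^i_n$ bounded by 1 in absolute value, with

$$\sum_n\mathbb E_{\pi_n}[v^i_n\eta^{i'}_n]=\mathbf 1\{i=i'\}.$$

Subtract from each $\eta^i_n$ its mean. The identities still hold, because each $v^i_n$ has mean zero, and now $|\eta^i_n|\le2$.

For $z$ in the support of $\mathbb P$, define $x_i(z)=\sum_nv^i_n(z_n)$ and $A(z)=1+2\sum_i|x_i(z)|$. Then $\mathbb E_{\mathbb P}[x_i]=0$, and $K=\mathbb E_{\mathbb P}[A]$ is at most $2J+1$. Writing $\delta_s$ for the point mass at $s$, let

$$\pi_n^z=\pi_n+\frac1{A(z)}\Big(\delta_{z_n}-\pi_n-\sum_ix_i(z)\,\eta^i_n\,\pi_n\Big).$$

This measure has total mass 1 and dominates $\delta_{z_n}/A(z)$, so it is a probability distribution. Draw $z$ with probability $A(z)\mathbb P(z)/K$. Then draw the durations $\tilde z'_n$ independently from the $\pi_n^z$.

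The term in parentheses has mean zero under $\mathbb P$. Hence $\tilde z'_n$ has distribution $\pi_n$. Also, for every $i$ and $z$,

$$\sum_n\mathbb E_{\pi_n^z}[v^i_n]=\frac{x_i(z)-x_i(z)}{A(z)}=0.$$

Thus, for each constraint vector $\xi$, the conditional mean of $\xi^T\tilde z'$ does not depend on $z$. By conditional independence,

$$\operatorname{Var}(\xi^T\tilde z')=\sum_n\xi_n^2\,\mathbb E[\operatorname{Var}(\tilde z'_n\mid z)]\le\sum_n\xi_n^2\operatorname{Var}(\tilde z'_n).$$

Since the constraints are mild, the distribution of $\tilde z'$ belongs to $\mathcal P$.

Let $F$ attain the first maximum in (EC.2) for scenario $z$. Given $z$, each $\tilde z'_n$ equals $z_n$ with probability at least $1/A(z)$. Since $\gamma_n\ge0$,

$$\mathbb E[h(y,\tilde z')\mid z]\ge\sum_n\mathbb E[\gamma_n(F_n,\tilde z'_n)\mid z]\ge h(y,z)/A(z).$$

Therefore $\mathbb E[h(y,\tilde z')]\ge\mathbb E_{\mathbb P}[h(y,\tilde z)]/K$, which proves the first claim. The other claims follow from Theorem 2, because adding constraints cannot increase the worst case cost of a policy. Q.E.D.

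### EC.8. Proof of Theorem 6

*Proof of (a).* Take the random forest with $b=k=m=16$ and $R=2^{12}$. It has fewer than $2^{73}$ nodes, and $\nu_j=R$ at every depth. Its late nodes form a branching process with offspring mean 1 and variance 15, run for 15 generations. Hence $\operatorname{Var}\tilde Y=225/R$, and (EC.8) gives $\mathbb E[\sum_v\tilde F_v]\ge14$.

For $D\ge1$, let the tasks be the sequences $n=(v_1,\dots,v_D)$ of forest nodes, so that $N<2^{73D}$. One task precedes another if, at the first position where they differ, its node is an ancestor of the other's node. Attach an independent copy of the forest's coins to every prefix of length $0,\dots,D-1$. A task is late, with duration 1, if each $v_i$ is late in the copy attached to $(v_1,\dots,v_{i-1})$. Otherwise its duration is 0. Every task has crashing limit 1 and unit cost $R^{-D}$.

*Cost without foresight.* Let $\tilde F_n$ be the product of the values $\tilde F_{v_i}$ in these $D$ copies. To see that this vector lies in $\Phi$, fix the coins. In each copy, independently sample a path, or the empty set, whose expected indicator vector is that copy's flow. The tasks whose nodes all lie on the corresponding sampled paths form a chain. Its expected indicator vector is $\tilde F$.

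Let $\mathcal G_n$ be generated by all coins except, for each $i$, those at $v_i$ and its descendants in the copy attached to $(v_1,\dots,v_{i-1})$. A task whose duration depends on an excluded coin has this prefix, followed by a strict descendant of $v_i$. It is therefore a successor of $n$.

By independence and (EC.9), $\mathbb E[\tilde F_n\mid\mathcal G_n]\le R^{-D}$. The flow vanishes on tasks that are not late, and independence gives $\mathbb E[\sum_n\tilde F_n]\ge14^D$. By Lemma EC.1, every nonanticipative policy has expected cost at least $14^D$.

*Cost with foresight.* Call position $i$ of a late task *open* if $v_i$ holds a successful coin in its copy. Crash exactly the late tasks that have at least $D/2$ open positions.

The expected number of late tasks is $(16R)^D$. Given that a task is late, its positions are open independently, each with probability at most $1/16$. The expected crashing cost is thus at most

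$$R^{-D}(16R)^D\cdot2^D16^{-D/2}=8^D.$$

Now fix arbitrary coin values, a chain, and a set $O\subseteq[D]$. Among the chain's tasks with a given prefix, the nodes in the next position lie on one root-to-bottom path. That path has 16 nodes, and at most one of its late nodes lacks a successful coin. Hence at most $16^{|O|}$ late tasks of the chain have $O$ as their set of open positions. Summing over $|O|<D/2$, the makespan is at most $2^D16^{D/2}=8^D$.

For this distribution, the ratio of the two costs is therefore at least $(7/4)^D/2$. Since $7/4>2^{0.73}$, this exceeds $N^{1/100}/2$.

*Information set.* The durations, and the crashing indicators just defined, are computed from the coins by a circuit of AND and NOT gates whose size is polynomial in $N$. Give each duration its own wire. Introduce one binary factor for each wire, and one slack factor for each AND gate. Specify the means that these factors have under independent coins.

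The relation $\delta_3=\delta_1\wedge\delta_2$ is expressed by $\delta_1+\delta_2-2\delta_3-\delta_4=0$, with slack factor $\delta_4$. Negation is expressed by $\delta_1+\delta_2-1=0$. The left sides $r_1,r_2,\dots$ of these equations are integers with $|r_i|\le3$. Thus $\sum_i4^ir_i=0$ only if every $r_i=0$, since otherwise the first nonzero $r_i$ would be divisible by 4.

Impose $\mathbb E|\sum_i4^i\tilde r_i|\le0$. The distribution above is admissible, so $V^{NA}\ge14^D$. Under every admissible distribution, the factors follow the circuit, so the makespan bound holds. The specified means fix the expected crashing cost. Hence $V\le2\cdot8^D$.

If the joint constraint is deleted, the information about durations is marginal, and Remark 2 applies with $k=R^D$.

*Proof of (b).* Let $g=1/\sqrt N$, and let $w_n$ attain $\gamma_n(g,z_n)$. This policy is local. Since $(1/N,\dots,1/N)\in\Phi$, (EC.1) and (EC.2) give

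$$\sum_n\psi_n(w_n)\le\sum_n\gamma_n(g,z_n)\le\sqrt N\sum_n\gamma_n(1/N,z_n)\le\sqrt N\,h(y,z).$$

For any chain $P$,

$$\sum_{n\in P}(z_n-w_n)\le\frac1g\sum_{n\in P}\gamma_n(g,z_n)\le\sqrt N\sum_{n\in P}\gamma_n(1,z_n)\le\sqrt N\,h(y,z).$$

Adding these bounds completes the proof. Q.E.D.

### EC.9. Proof of Proposition 1

*Proof.* Write $v(x)=\max_m\{a'_mx+b'_m\}$, and let $Q$ be the majorant of $v(h_B)$ from Lemma 1. For $a'_m>0$, let $\Psi_m(s)=(s-b'_m)/a'_m$. Define $\Psi$ and $m(\lambda)$ as in Section EC.5. Then $h_B\le\Psi(Q)$, so levels below $\min_zh_B(z)$ never occur. At levels $\lambda\ge\max_zL(z)$, use the policy that never crashes.

At most $\lceil\log_2R\rceil$ levels remain. For each such level $\lambda$, remove the cap and add $(\lambda/B)\theta_nw_n$ to each crashing cost. The modified cost with foresight is at most

$$h_B+\lambda\le\Psi_{m(\lambda)}(Q)+\lambda.$$

Theorem 1 gives a buffer policy whose modified cost is at most $2\beta\lambda$ whenever $\Psi(Q(z))\le\lambda$. In these scenarios, its operating cost is at most $2\beta\lambda$, and it uses at most $2\beta B$ units of capacity.

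By Lemma 3, the switching policy has operating cost $x\le8\beta\Psi(Q(z))$. Since also $b'_m\le Q(z)$ whenever $a'_m=0$, we obtain $v(x/(8\beta))\le Q(z)$, which gives the cost bound. The comparison with $z'$ in Section EC.4 shows that the tasks handled at any one level use at most $2\beta B$ units. Summing over the remaining levels gives the capacity bound. Q.E.D.
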